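\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Optimal Bernstein-type Bound on Shannon Entropy over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the average negative log-likelihood of an i.i.d.\ discrete sample can deviate from the Shannon entropy when $\sum_k p_k^{1-r}\le C$. Zhao proved a Bernstein-type bound with variance factor $C/(\sqrt{\pi}r^2)$. We give an explicit bound in which both constants are smaller for every $r$ and $C$. For $C\ge 50^r$, we show that Zhao's variance factor can be replaced, with no other change, by the largest varentropy in the class, which is asymptotic to $(\log C)^2/(4r^2)$. Both constants in the resulting bound on the moment generating function are best possible. For all $r$ and $C$, we also find the exact worst-case exponents of both tails, and we determine the worst-case upper tail probability up to a factor independent of the sample size.
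\end{abstract}

\section{Introduction}

Many arguments in information theory and statistics need to know how tightly a log-likelihood concentrates around its mean. This paper finds the best constants in such a concentration inequality when the alphabet is countably infinite.

Let $X$ take values in $\mathcal{X}=\{x_1,x_2,\dots\}$ with masses $p=\{p_k\}_{k\ge1}$. Zero masses are allowed, and sums run over the support. Write $P(X)=p_k$ when $X=x_k$, and let $Z=-\log P(X)$, with natural logarithms. The mean of $Z$ is the Shannon entropy $H=H(p)$, and its variance $\Var_p(Z)$ is called the varentropy. For independent copies $X_1,\dots,X_n$ of $X$, put
\[
Y_i=-\log P(X_i)-H,\qquad \bar Y_n=\frac1n\sum_{i=1}^nY_i .
\]
The asymptotic equipartition property \cite{CT} says that $\bar Y_n\to0$ in probability if $H<\infty$. We are interested in quantitative versions of the form
\begin{align}
\PP\left(|\bar Y_n|\ge\epsilon\right)\le2\exp\left(-\frac{n\epsilon^2}{c_1+c_2\epsilon}\right),\qquad n\ge1,\ \epsilon>0. \label{form}
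\end{align}
Under the condition $\sum_kp_k^{1-r}\le C$, Zhao \cite{Z21} (see also \cite{Zpms}) proved \eqref{form} with
\begin{align}
c_1=\frac{2C}{\sqrt\pi r^2},\qquad c_2=\frac2r. \label{zhao}
\end{align}

The condition says that the R\'enyi entropy of order $1-r$ is at most $h=(\log C)/r$. Let $V$ be the largest varentropy compatible with it. We prove three things.
\begin{itemize}
\item Inequality \eqref{form} holds with $c_2=4/(3r)$ and an explicit $c_1\le h^2/2+4h/(er)$. Both constants are always smaller than those in \eqref{zhao}.
\item The smallest $c_1$ for which \eqref{form} holds with some $c_2$ is exactly $2V$. If $h\ge\log50$, one can take $c_1=2V$ and keep $c_2=2/r$.
\item The exact worst-case exponent of each tail is given by a one-parameter family of finitely supported distributions. For the upper tail, the worst-case probability is of order $n^{-1/2}$ times the corresponding exponential.
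\end{itemize}

The order $h^2$ for $c_1$ is already within reach of earlier work. If $C\ge e^2$, Jensen's inequality allows one to apply \eqref{zhao} with $(2/h,e^2)$ in place of $(r,C)$. This gives $c_1\approx2.08\,h^2$, but it increases $c_2$ to $h$. Dupuis and Fawzi \cite[Lemma III.4]{DF} bounded the varentropy through R\'enyi entropies, and their lemma gives $V\le r^{-2}\log^2(2C+1)$, which is four times the true value as $C\to\infty$. On finite alphabets, Zhao \cite{Z20} found the optimal order of a uniform bound, and Reeb and Wolf \cite{RW} found the exact maximal varentropy. Our explicit constant \eqref{v} becomes their formula at $r=1$.

We use three ideas from the literature. Controlling a moment generating function (MGF) by the varentropy of tilted distributions is the method of Fradelizi, Madiman and Wang \cite{FMW}; see \cite{MP} for a discrete version. Comparing distributions by counting sign changes is classical \cite{KN,KS}. Finally, the distributions in Section \ref{sec:constants} were identified by Harremo\"es \cite{Har} as part of the boundary of the joint range of three R\'enyi entropies on a finite alphabet.

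Section \ref{sec:main} contains the Bernstein-type bounds and their optimality. Section \ref{sec:constants} shows how to compute $V$ and gives the exact exponents.

\section{Main Result}\label{sec:main}

Fix $0<r<1$ and $C>1$. We work under the assumption of \cite{Z21}.

\medskip
\noindent\textbf{Assumption 1.} The distribution $p$ belongs to
\[
\cP=\cP(r,C)=\Big\{p:\ \sum_kp_k^{1-r}\le C\Big\}.
\]
Equivalently, $\E e^{rZ}\le C$.
\medskip

Two constants will appear. The first is $V=V(r,C)=\sup_{p\in\cP}\Var_p(Z)$. It is positive because $(1-t,t)\in\cP$ for small $t$. To define the second, let
\[
F(q,d)=\frac{1-q+qe^{rd}}{(1-q)^r},\qquad
\cD=\{(q,d)\in(0,1)\times[0,\infty):F(q,d)\le C\},
\]
and set
\begin{align}
v=v(r,C)=\sup_{(q,d)\in\cD}q(1-q)d^2
=\frac1{r^2}\sup_{0<q<1}q(1-q)\log_+^2\frac{C(1-q)^r-(1-q)}{q}, \label{v}
\end{align}
where $\log_+x=\log\max\{x,1\}$. A distribution with one mass $1-q$ and $m$ masses $q/m$ has power sum $F(q,d)$ and varentropy $q(1-q)d^2$, where $d=\log(m(1-q)/q)$. So \eqref{v} maximizes over such distributions without requiring $m$ to be an integer.

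We start with some estimates for these constants.

\begin{proposition}\label{prop:constants}
Let $L=\log C$ and $K=\lfloor C^{1/r}\rfloor$. Then
\begin{align}
r^2v\le\min\left\{\frac{4C}{e^2},\ \frac{L^2}4+\frac{2L}e\right\}. \label{vupper}
\end{align}
If $K\ge2$, then
\begin{align}
\sqrt V\ge\frac12\log(K-1)\qquad\text{and}\qquad\sqrt V\ge\sqrt v-\frac1{2(K-1)}. \label{Vlower}
\end{align}
\end{proposition}

\begin{proof}
Let $(q,d)\in\cD$ and $w=rd$. Then $q(e^w-1)\le C-1$, so $qe^w\le C$. The first bound in \eqref{vupper} follows from $w^2\le4e^{w-2}$. For the second, a variance is at most the second moment about $L/2$, so
\[
q(1-q)w^2\le(1-q)\frac{L^2}4+q\Big(w-\frac L2\Big)^2=\frac{L^2}4+qw(w-L).
\]
We may assume $w>L$. Since $e^{-w/2}(e^w-1)/w=\sinh(w/2)/(w/2)$ is increasing,
\[
qw(w-L)\le\frac{(e^L-1)w}{e^w-1}(w-L)\le L(w-L)e^{-(w-L)/2}\le\frac{2L}e .
\]

Every distribution on $K$ points has power sum at most $K^r\le C$. Taking one mass $1/2$ and $K-1$ equal masses gives the first bound in \eqref{Vlower}. For the second, it suffices to consider $(q,d)\in\cD$ with $F(q,d)=C$, since $d$ can otherwise be increased. Put $m=qe^d/(1-q)$. By H\"older's inequality,
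\[
C=(1-q)^{1-r}+m^rq^{1-r}\le(1+m)^r,
\]
so $\lfloor m\rfloor\ge K-1$. The distribution with one mass $1-q$ and $\lfloor m\rfloor$ equal masses has power sum $(1-q)^{1-r}+\lfloor m\rfloor^rq^{1-r}\le C$. Hence
\[
\sqrt V\ge\sqrt{q(1-q)}\,\Big|d-\log\frac m{\lfloor m\rfloor}\Big|\ge\sqrt{q(1-q)}\,d-\frac1{2(K-1)}. \qedhere
\]
\end{proof}

Denote the logarithm of the MGF of $Y_i$ by
\[
\psi_p(s)=\log\E e^{sY_i}=\log\sum_kp_k^{1-s}-sH(p).
\]
It is finite for $s\le r$ under Assumption 1. (Our $Y_i$ has the opposite sign to that of \cite{Z21}.) We will compare MGFs using the following form of the crossing argument.

\begin{lemma}\label{lem:cross}
Let $T,T^*$ be nonnegative random variables with $\E T=\E T^*$ and $\E e^{rT}\le\E e^{rT^*}<\infty$. Put
\[
G(z)=\E(T^*-z)_+-\E(T-z)_+,\qquad z\ge0.
\]
Suppose that for some $z_0\in[0,\infty]$ we have $G(z)\ge0$ for $z<z_0$ and $G(z)\le0$ for $z>z_0$. Then $\E e^{sT}\le\E e^{sT^*}$ for all $s\le r$.
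\end{lemma}

\begin{proof}
For $t\ge0$ we have $e^{st}=1+st+s^2\int_0^\infty e^{sz}(t-z)_+\,dz$. Therefore
\[
\E e^{sT^*}-\E e^{sT}=s^2\int_0^\infty e^{sz}G(z)\,dz,\qquad s\le r.
\]
This settles the case $z_0=\infty$. Otherwise $e^{sz}G(z)\ge e^{(s-r)z_0}e^{rz}G(z)$ for every $z$, and the right side has a nonnegative integral by the same identity at $s=r$.
\end{proof}

\begin{lemma}\label{lem:two}
For every non-uniform $p\in\cP$ there is $(q,d)\in\cD$ such that
\[
\psi_p(s)\le\log(1-q+qe^{sd})-sqd\qquad\text{for all }s\le r.
\]
In particular, $V\le v$.
\end{lemma}

\begin{proof}
Let $a=\max_kp_k$, $T=Z+\log a\ge0$ and $\tau=\PP(T>0)\in(0,1-a]$. The function $f(d)=(e^{rd}-1)/d$ is continuous, strictly increasing and unbounded on $(0,\infty)$. By Jensen's inequality conditionally on $T>0$,
\[
\E e^{rT}-1\ge\tau(e^{r\E T/\tau}-1)=f(\E T/\tau)\,\E T .
\]
So there is $d\ge\E T/\tau$ with $\E e^{rT}-1=f(d)\,\E T$. Put $q=\E T/d\le\tau\le1-a$. Let $T^*$ equal $d$ with probability $q$, and $0$ otherwise. Then $\E T^*=\E T$ and $\E e^{rT^*}=\E e^{rT}$, and
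\[
F(q,d)=(1-q)^{-r}\E e^{rT}\le a^{-r}\E e^{rT}=\E e^{rZ}\le C.
\]
On $[0,d]$, the function $G$ of Lemma \ref{lem:cross} is an affine function minus a convex one, so it is concave. Also $G(0)=0$, and $G\le0$ on $[d,\infty)$. Thus Lemma \ref{lem:cross} applies and gives the inequality. Comparing second-order terms at $s=0$ gives $\Var_p(Z)\le q(1-q)d^2\le v$.
\end{proof}

To state the main result, let $g(u)=-u-\log(1-u)$ and define
\begin{align}
\theta(u)=\frac1u\log\frac{2\big(e^{r^2vg(u)}-1\big)}{r^2Vu^2},\qquad
\beta=\beta(r,C)=\max\Big\{1,\inf_{0<u<1}\theta(u)\Big\}<\infty. \label{beta}
\end{align}

\begin{theorem}[Main result]\label{thm:main}
Let $0<r<1$ and $C>1$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption 1,
\begin{align}
\psi_p(s)\le r^2v\,g(s/r)\quad(0\le s<r),\qquad\psi_p(s)\le\frac{Vs^2}2\quad(s\le0), \label{mgf1}
\end{align}
and for all $n\ge1$ and $\epsilon>0$,
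\begin{align}
\PP\left(|\bar Y_n|\ge\epsilon\right)\le2\exp\left(-\frac{n\epsilon^2}{2v+4\epsilon/(3r)}\right). \label{tail1}
\end{align}
\item Under Assumption 1,
\begin{align}
\psi_p(s)\le\frac{Vs^2}{2(1-\beta|s|/r)}\qquad(|s|<r/\beta), \label{mgf2}
\end{align}
and for all $n\ge1$ and $\epsilon>0$,
\begin{align}
\PP\left(|\bar Y_n|\ge\epsilon\right)\le2\exp\left(-\frac{n\epsilon^2}{2V+2\beta\epsilon/r}\right). \label{tail2}
\end{align}
If $C\ge50^r$, then $\beta=1$.
\item If \eqref{form} holds for every $p\in\cP$ with constants $c_1,c_2>0$, then $c_1\ge2V$. If $b>0$ and $\psi_p(s)\le\nu s^2/(2(1-b|s|))$ for every $p\in\cP$ and $|s|<1/b$, then $\nu\ge V$ and $b\ge1/r$. In particular, both constants in \eqref{mgf2} are optimal for $C\ge50^r$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) and (ii) we may assume that $p$ is not uniform, since otherwise $Y_i=0$.

\medskip
\noindent\emph{Proof of (i).} Take $(q,d)$ from Lemma \ref{lem:two} and let $\varphi(s)=\log(1-q+qe^{sd})-sqd$. For $0\le s<r$, put $M=1-q+qe^{sd}\ge1$ and $q_s=qe^{sd}/M$. Then $\varphi''(s)=q_s(1-q_s)d^2$. The tilted pair stays in $\cD$ once its gap $d$ is shortened:
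\[
F\big(q_s,(1-s/r)d\big)=\frac{M^r}{(1-q)^r}\cdot\frac{1-q+qe^{rd}}M=M^{r-1}F(q,d)\le C.
\]
Hence $\varphi''(s)\le v/(1-s/r)^2$. Since $\varphi(0)=\varphi'(0)=0$, two integrations give the first bound in \eqref{mgf1}.

For $s\le0$, let $\tilde p_k=p_k^{1-s}/\sum_jp_j^{1-s}$. The function $\Lambda(\alpha)=\log\sum_kp_k^\alpha$ is continuous and convex on $[1-r,\infty)$. For $\alpha>1$, the derivative of $\Lambda((1-r)\alpha)-(1-r)\Lambda(\alpha)$ is therefore
\[
(1-r)\big[\Lambda'((1-r)\alpha)-\Lambda'(\alpha)\big]\le0 .
\]
Comparing $\alpha=1-s$ with $\alpha=1$ gives $\sum_k\tilde p_k^{1-r}\le\sum_kp_k^{1-r}$, so $\tilde p\in\cP$. The varentropy of $\tilde p$ equals $(1-s)^2\psi_p''(s)$. Thus $\psi_p''(s)\le V$, which gives the second bound in \eqref{mgf1}.

The Chernoff bound now yields $\PP(\bar Y_n\le-\epsilon)\le e^{-n\epsilon^2/(2V)}$. With $x=\epsilon/(rv)$ and $s=rx/(1+x)$, it also yields
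\[
\PP(\bar Y_n\ge\epsilon)\le\exp\big(-nr^2v\,(x-\log(1+x))\big).
\]
We have $x-\log(1+x)\ge3x^2/(6+4x)$, because the difference vanishes at $0$ and has derivative $4x^3/((1+x)(6+4x)^2)$. Together with $V\le v$, this proves \eqref{tail1}.

\medskip
\noindent\emph{Proof of (ii).} For $s\le0$, \eqref{mgf2} follows from \eqref{mgf1}. For $s>0$, we interpolate between the variance at the origin and the bound \eqref{mgf1} at one other point. Fix $u_0\in(0,1)$ and let $\beta_0=\max\{1,\theta(u_0)\}$. We claim that
\begin{align}
(1-\beta_0u)\,\frac{2\psi_p(ru)}{u^2}\le r^2V,\qquad0<u<1/\beta_0. \label{claim}
\end{align}

Let $W=rY_1$ and
\[
R(u)=2\int_0^1(1-t)\,\E\big[W^2e^{tuW}\big]\,dt,\qquad0\le u<1.
\]
Then $R(0)\le r^2V$. By Taylor's formula, $R(u)=2(e^{\psi_p(ru)}-1)/u^2$ for $u>0$, so \eqref{mgf1} and \eqref{beta} give $R(u_0)\le r^2Ve^{\beta_0u_0}$. For $0<u\le u_0$, H\"older's inequality gives
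\[
\frac{2\psi_p(ru)}{u^2}\le R(u)\le R(0)^{1-u/u_0}R(u_0)^{u/u_0}\le r^2Ve^{\beta_0u}.
\]
Since $(1-y)e^y\le1$, this proves \eqref{claim} when $u\le u_0$.

For $u_0<u<1/\beta_0$, write
\[
\rho(u)=\frac{2g(u)}{u^2}=\sum_{j\ge0}\frac{2u^j}{j+2}.
\]
As $\beta_0\ge1$, all nonconstant Taylor coefficients of $(1-\beta_0u)\rho(u)$ are negative, so this function decreases. Also $r^2v\rho(u_0)\le r^2Ve^{\beta_0u_0}$, by \eqref{beta} and $y\le e^y-1$. By \eqref{mgf1}, the left side of \eqref{claim} is thus at most
\[
r^2v(1-\beta_0u)\rho(u)\le r^2v(1-\beta_0u_0)\rho(u_0)\le r^2V(1-\beta_0u_0)e^{\beta_0u_0}\le r^2V.
\]
This proves \eqref{claim}. Choosing $u_0$ so that $\beta_0\to\beta$ gives \eqref{mgf2}. The Chernoff bound with $s=\pm\epsilon/(V+\beta\epsilon/r)$ gives \eqref{tail2}.

Now suppose that $K=\lfloor C^{1/r}\rfloor\ge50$, and put $\delta=1/((K-1)\sqrt v)$. By \eqref{Vlower} and $V\le v$,
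\[
\delta\le\frac2{49\log49}<0.0105,\qquad\frac Vv\ge\Big(1-\frac\delta2\Big)^2\ge1-\delta.
\]
By \eqref{vupper}, $r\sqrt v\le L/2+2/e$, and $L\le\log(K+1)$. Therefore
\[
\delta r^2v\le\frac{r\sqrt v}{K-1}\le\frac{\frac12\log(K+1)+2/e}{K-1}\le\frac{\frac12\log51+2/e}{49}<0.056.
\]
Take $u=6\delta<0.063$ and $y=r^2vg(u)$. Then
\[
\rho(u)-1\le\frac{2u}{3(1-u)}\le4.3\,\delta<0.05,\qquad y=18\,\delta\,(\delta r^2v)\,\rho(u)\le1.06\,\delta.
\]
The inequality $\sinh(t)/t\le e^{t^2/6}$ gives $\log((e^y-1)/y)\le y/2+y^2/24\le0.54\,\delta$. Hence
\[
u\,\theta(u)=\log\frac vV+\log\rho(u)+\log\frac{e^y-1}y\le(1.02+4.3+0.54)\,\delta<u.
\]
So $\theta(u)<1$ and $\beta=1$.

\medskip
\noindent\emph{Proof of (iii).} Let $p\in\cP$ have varentropy $\sigma^2>0$. Put $\epsilon=t/\sqrt n$ in \eqref{form} and let $n\to\infty$. By the central limit theorem, $1-\Phi(t/\sigma)\le e^{-t^2/c_1}$ for all $t>0$, where $\Phi$ is the standard normal distribution function. Letting $t\to\infty$ gives $c_1\ge2\sigma^2$, and so $c_1\ge2V$.

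For the MGF bound, letting $s\to0$ gives $\nu\ge V$. Next let $p_1=1-\eta$, and spread the mass $\eta$ over $k\ge2$ in proportion to $(k\log^2k)^{-1/(1-r)}$. For small $\eta>0$ this distribution is in $\cP$, and $\psi_p(s)=\infty$ for every $s>r$. Hence $b\ge1/r$.
\end{proof}

Since $4/e^2<1/\sqrt\pi$, Proposition \ref{prop:constants} shows that \eqref{tail1} improves both constants in \eqref{zhao} for every $r$ and $C$. For example, when $r=1/2$ and $C=100$, the denominator in the exponent drops from about $451+4\epsilon$ to about $54+2.7\epsilon$. Proposition \ref{prop:constants} and $V\le v$ also show that $V$ and $v$ are both asymptotic to $(\log C)^2/(4r^2)$ as $C\to\infty$, uniformly in $r$.

\medskip
\noindent\textit{Remark.} We have not optimized the number $50$, but some lower bound on $C$ is needed for \eqref{mgf2} to hold with $\beta=1$. Fix $r$ and let $C=(1-t)^{1-r}+t^{1-r}$ with $t$ small. The largest mass $a$ of any $p\in\cP$ satisfies $a\ge C^{-1/r}>1/2$ and $a^{1-r}+(1-a)^{1-r}\le C$, so $a\ge1-t$. The other masses are then at most $t$, and their $(1-r)$th powers sum to at most $t^{1-r}$. Since $x^r\log^2x$ increases near $0$, we get $V\le t\log^2t+\log^2(1-t)$. But for $p=(1-t,t)$ and fixed $s\in(0,r)$, we have $\psi_p(s)\sim t^{1-s}$ as $t\to0$, so $\psi_p(s)/V\to\infty$. Thus no constant depending only on $r$ can replace $\beta$ in \eqref{mgf2}.

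\medskip
The bounds extend to variables that are neither independent nor identically distributed, and they hold for the maximum of the partial sums. Let $X_1,\dots,X_n$ be any $\mathcal X$-valued sequence. Let $P_i$ be the conditional mass function of $X_i$ given $X_1,\dots,X_{i-1}$, and put $Y_i=-\log P_i(X_i)-H(P_i)$.

\begin{corollary}
Suppose that $P_i\in\cP(r,C_i)$ almost surely, for constants $C_i>1$. Let $\bar v=n^{-1}\sum_iv(r,C_i)$. Then for all $\epsilon>0$,
\[
\PP\left(\max_{j\le n}\Big|\sum_{i=1}^jY_i\Big|\ge n\epsilon\right)\le2\exp\left(-\frac{n\epsilon^2}{2\bar v+4\epsilon/(3r)}\right).
\]
If every $C_i\ge50^r$, the denominator can be replaced by $2n^{-1}\sum_iV(r,C_i)+2\epsilon/r$.
\end{corollary}

\begin{proof}
Let $\bar\psi_i(s)$ be the bound \eqref{mgf1} or \eqref{mgf2} for $\cP(r,C_i)$. Then $\exp\sum_{i\le j}(sY_i-\bar\psi_i(s))$ is a nonnegative supermartingale starting at $1$. Since $\bar\psi_i\ge0$, the maximal inequality bounds each one-sided probability by $\exp(-n|s|\epsilon+\sum_{i\le n}\bar\psi_i(s))$, with $s$ of the appropriate sign. Choose $s$ as in the proof of Theorem \ref{thm:main}.
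\end{proof}

\section{Determining the Constant and the Exact Exponents}\label{sec:constants}

We return to i.i.d.\ samples. Formula \eqref{v} computes $v$ by a maximization in one variable, and \eqref{Vlower} shows that $V$ is close to $v$ when $C^{1/r}$ is large. We now reduce $V$ itself, and the worst-case MGF, to a maximization in one variable for all $r$ and $C$.

For $0<a<1$ and $0<b\le\min\{a,1-a\}$, consider the distribution
\[
(a,\underbrace{b,\dots,b}_m,c),\qquad m=\lfloor(1-a)/b\rfloor,\quad c=1-a-mb\in[0,b).
\]
Padded with zeros, it depends continuously on $(a,b)$, and its support size is locally bounded. Let $S(a,b)=a^{1-r}+mb^{1-r}+c^{1-r}$ be its power sum. Wherever $c>0$, we have $\partial S/\partial b=(1-r)m(b^{-r}-c^{-r})<0$, so $S$ is strictly decreasing in $b$. Also $S(a,b)\ge(1-a)b^{-r}\to\infty$ as $b\to0$.

At $b=\min\{a,1-a\}$, the distribution consists of $\lfloor1/a\rfloor$ masses $a$ and a remainder. By the same differentiation, its power sum $S_0(a)$ decreases strictly from $\infty$ to $1$ on $(0,1)$. Define $a_0$ by $S_0(a_0)=C$. For each $a\in[a_0,1)$ there is then a unique $b$ with $S(a,b)=C$, which can be found by bisection. Call the resulting distribution $p^a$, and write $\psi_a=\psi_{p^a}$. Uniqueness of $b$ and the bound $b^r\ge(1-a)/C$ imply that $p^a$ is continuous in $a$, with locally bounded support size.

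All masses of $p^a$ after the first are at most $1-a$, and their $(1-r)$th powers sum to $C-a^{1-r}\in[C-1,C]$. Since $x^r|\log x|^j\to0$ as $x\to0$, and $x^{r-s}\to0$ for $s<r$, we obtain, as $a\to1$,
\begin{align}
H(p^a)\to0,\qquad\Var_{p^a}(Z)\to0,\qquad\psi_a(s)\to0\quad(s<r). \label{limit1}
\end{align}
In the same limit,
\begin{align}
\psi_a'(r)\ge\frac{C-1}C\log\frac1{1-a}-H(p^a)\to\infty. \label{limit2}
\end{align}

The next theorem adapts the extremal property found by Harremo\"es \cite{Har} to our setting. His argument is topological and is given for finite alphabets. We give a direct proof for countable alphabets and an inequality constraint.

\begin{theorem}\label{thm:family}
Let $p\in\cP$ have positive entropy. Then $H(p^a)=H(p)$ for some $a\in[a_0,1)$, and for every such $a$,
\[
\psi_p(s)\le\psi_a(s)\qquad\text{for all }s\le r.
\]
Consequently, $V=\max_{a_0\le a<1}\Var_{p^a}(Z)$.
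\end{theorem}

\begin{proof}
Let $\xi$ be a standard exponential variable independent of $Z$, and put $T=Z+\xi$. Then $T$ has density $e^{-z}N(e^{-z})$ on $z\ge0$, where $N(t)=\#\{k:p_k>t\}$. Moreover,
\begin{align}
\E T=H(p)+1,\qquad\E e^{sT}=\frac1{1-s}\sum_kp_k^{1-s}\quad(s\le r). \label{smooth}
\end{align}
Define $T^*$ and $N^*$ in the same way from $p^a=(a,b,\dots,b,c)$. For every $a\in[a_0,1)$ we have $\E e^{rT}\le\E e^{rT^*}$. Let $\Delta$ be the density of $T^*$ minus that of $T$.

On $(0,b)$, the function $N^*$ takes values in $\{m+1,m+2\}$. On $[b,1]$, it takes values in $\{0,1\}$. The function $N$ is nonincreasing and integer-valued. So within either interval, if $N(t)<N^*(t)$, then $N(t')\le N^*(t')$ for all $t'>t$. In terms of $z=-\log t$, there are points $0\le z_1\le z_2=-\log b\le z_3\le\infty$ such that
\begin{align}
\Delta\ge0\ \text{ on }(0,z_1)\cup(z_2,z_3),\qquad\Delta\le0\ \text{ on }(z_1,z_2)\cup(z_3,\infty). \label{signs}
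\end{align}

We first prove existence. Take $a=\max_kp_k$. Merging a sufficiently remote tail of $p$ into one mass gives a finite distribution with largest mass $a$ and power sum at most $C$. It is majorized by the distribution defining $S_0(a)$. By Karamata's inequality $S_0(a)\le C$, that is, $a\ge a_0$. For this $a$ we have $N\ge N^*$ on $[b,1]$, so we may take $z_1=0$ in \eqref{signs}. The function $U(z)=\PP(T^*>z)-\PP(T>z)$ vanishes at $0$ and at $\infty$, and $U'=-\Delta$ almost everywhere. Hence $U$ is nonnegative up to some $z_0\in[0,\infty]$ and nonpositive afterwards. If $z_0<\infty$, then
\[
\E T^*-\E T=\int_0^\infty U(z)\,dz\ge\int_0^\infty e^{r(z-z_0)}U(z)\,dz=\frac{\E e^{rT^*}-\E e^{rT}}{re^{rz_0}}\ge0.
\]
If $z_0=\infty$, then $\E T^*\ge\E T$ directly. Thus $H(p^a)\ge H(p)$. By \eqref{limit1} and continuity, equality holds for some possibly larger $a$.

Now let $a$ be any parameter with $H(p^a)=H(p)$, and let $G$ be as in Lemma \ref{lem:cross}. Then $G'=-U$ is absolutely continuous with derivative $\Delta$, and both $G$ and $G'$ vanish at $0$ and at $\infty$. By \eqref{signs}, $G$ is nonnegative on $[0,z_1]$, concave on $[z_1,z_2]$, convex between $z_2$ and $z_3$, and nonpositive from $z_3$ on. There are three cases.
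\begin{itemize}
\item If $z_3=\infty$, then $G\ge0$ on $[z_2,\infty)$ by convexity, and so $G\ge0$ on $[z_1,z_2]$ by concavity.
\item If $z_3<\infty$ and $G(z_2)\ge0$, then $G\ge0$ on $[0,z_2]$. The subset of $[z_2,z_3]$ where $G\le0$ is an interval containing $z_3$.
\item If $z_3<\infty$ and $G(z_2)<0$, then $G\le0$ on $[z_2,\infty)$. The subset of $[z_1,z_2]$ where $G\ge0$ is an interval containing $z_1$.
\end{itemize}
Lemma \ref{lem:cross} applies in each case, and \eqref{smooth} gives $\psi_p\le\psi_a$ on $(-\infty,r]$. Comparing second-order terms at $0$ gives $\Var_p(Z)\le\Var_{p^a}(Z)$. The maximum over $a$ is attained by continuity and \eqref{limit1}.
\end{proof}

The same family gives the best exponential bound of any shape. For real $x$, define
\[
I_a(x)=\sup_{s\in\mathbb R}\{sx-\psi_a(s)\},\qquad I(x)=\inf_{a_0\le a<1}I_a(x)\in[0,\infty].
\]
The supremum is over all real $s$, although a member of $\cP$ can have an infinite MGF for $s>r$. The next theorem shows that such distributions do not lower the exponent.

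We use three classical results on i.i.d.\ real variables $\zeta_1,\zeta_2,\dots$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Cram\'er's theorem} \cite[Corollary 2.2.19]{DZ}. Suppose $\zeta_1$ is centered and finitely supported, with log-MGF $\psi$, and let $\epsilon>0$. Then $n^{-1}\log\PP(\sum_{i\le n}\zeta_i\ge n\epsilon)\to-\psi^*(\epsilon)$, where $\psi^*(\epsilon)=\sup_s\{s\epsilon-\psi(s)\}$.
\item \emph{The Bahadur--Rao theorem} \cite{BR}. If in addition $\epsilon=\psi'(s)$ for some $s>0$, then this probability lies between two positive constant multiples of $n^{-1/2}e^{-n\psi^*(\epsilon)}$. This holds in both the lattice and non-lattice cases.
\item \emph{The Kolmogorov--Rogozin inequality} \cite{Rog}. For $\ell>0$, let $Q(\zeta,\ell)=\sup_x\PP(x\le\zeta\le x+\ell)$. For any law of $\zeta_1$, we have $Q(\sum_{i\le n}\zeta_i,\ell)\le\kappa/\sqrt{n(1-Q(\zeta_1,\ell))}$, where $\kappa$ is an absolute constant.
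\end{enumerate}

\begin{theorem}\label{thm:exact}
Let $\epsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item For either choice of sign, every $p\in\cP$ and every $n\ge1$,
\[
\PP_p(\pm\bar Y_n\ge\epsilon)\le e^{-nI(\pm\epsilon)},\qquad\text{and}\qquad
\lim_{n\to\infty}\frac1n\log\sup_{p\in\cP}\PP_p(\pm\bar Y_n\ge\epsilon)=-I(\pm\epsilon).
\]
\item There are $A_1,A_2>0$, depending only on $r$, $C$ and $\epsilon$, such that for all $n\ge1$,
\[
\frac{A_1}{\sqrt n}\,e^{-nI(\epsilon)}\le\sup_{p\in\cP}\PP_p(\bar Y_n\ge\epsilon)\le\frac{A_2}{\sqrt n}\,e^{-nI(\epsilon)}.
\]
A single distribution $p^a$, not depending on $n$, achieves the lower bound.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The bound on the lower tail uses only $s\le0$, so it follows from the Chernoff bound and Theorem \ref{thm:family}. For the upper tail, put
\[
J(p)=\max_{0\le s\le r}\{s\epsilon-\psi_p(s)\},\qquad B=\{a\in[a_0,1):\psi_a'(r)\ge\epsilon\}.
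\]
The set $B$ is closed in $[a_0,1)$, and by \eqref{limit2} it contains all $a$ near $1$. For $a\in B$, the equation $\psi_a'(s)=\epsilon$ has a root in $(0,r]$, so
\begin{align}
0<I_a(\epsilon)=J(p^a)<r\epsilon. \label{inB}
\end{align}

We claim that for each $p\in\cP$ there is $a\in B$ with $I_a(\epsilon)\le J(p)$. If $H(p)=0$, then $J(p)=r\epsilon$ and any $a\in B$ will do. Otherwise, let $a_1$ be the largest parameter with $H(p^{a_1})=H(p)$. By Theorem \ref{thm:family} and \eqref{limit1}, it exists and $H(p^a)\le H(p)$ for all $a\ge a_1$. If $a_1\in B$, then Theorem \ref{thm:family} gives $I_{a_1}(\epsilon)=J(p^{a_1})\le J(p)$. If $a_1\notin B$, then by continuity there is $a>a_1$ with $\psi_a'(r)=\epsilon$. For this $a$,
\[
I_a(\epsilon)=r\epsilon-\log C+rH(p^a)\le r\epsilon-\log C+rH(p)\le r\epsilon-\psi_p(r)\le J(p).
\]
This proves the claim. Hence $\PP_p(\bar Y_n\ge\epsilon)\le e^{-nJ(p)}\le e^{-nI(\epsilon)}$. Applying (a) to each $p^a$, for either sign, gives the matching lower bounds for the limits.

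(ii) Since $J(p^a)\le I_a(\epsilon)$ for every $a$, the claim and \eqref{inB} show that
\[
I(\epsilon)=\inf_{a\in B}J(p^a)<r\epsilon .
\]
The function $J(p^a)$ is continuous in $a$, and it tends to $r\epsilon$ as $a\to1$ by \eqref{limit1}. So the infimum is attained at some $a\in B$. In particular $I(\epsilon)>0$, and (b) applied to this $p^a$ gives the lower bound.

For the upper bound, fix $s_1\in(I(\epsilon)/\epsilon,r)$. Put $\gamma=(s_1\epsilon-I(\epsilon))/2>0$ and $\ell=\gamma/(2s_1)$. Let $p\in\cP$. If $\psi_p(s_1)\le\gamma$, the Chernoff bound gives $\PP_p(\bar Y_n\ge\epsilon)\le e^{-n\gamma}e^{-nI(\epsilon)}$, which suffices.

Suppose that $\psi_p(s_1)>\gamma$, and let $Z'$ be an independent copy of $Z$. Then $\PP(|Z-Z'|>\ell)\le2(1-Q(Z,\ell))$. By Jensen's inequality, $Z'\ge0$ and H\"older's inequality,
\begin{align*}
e^\gamma<\E e^{s_1(Z-Z')}&\le e^{s_1\ell}+\E\big[e^{s_1Z};\,|Z-Z'|>\ell\big]\\
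&\le e^{\gamma/2}+C^{s_1/r}\big(2(1-Q(Z,\ell))\big)^{1-s_1/r}.
\end{align*}
Hence $1-Q(Z,\ell)\ge\eta$ for some $\eta>0$ that does not depend on $p$.

Let $s\in[0,r]$ attain $J(p)$. Since $\psi_p\ge0$, we have $s\ge J(p)/\epsilon\ge I(\epsilon)/\epsilon$. Tilt the law of each observation by the density $e^{sZ}/\E e^{sZ}$, and denote the new expectation by $\tilde\E$. This density is at least $1/C$, so $1-Q(Z,\ell)\ge\eta/C$ under the tilted law. Splitting $[0,\infty)$ into intervals of length $\ell$ and applying (c), we obtain
\[
\PP_p(\bar Y_n\ge\epsilon)=e^{-nJ(p)}\,\tilde\E\big[e^{-sn(\bar Y_n-\epsilon)};\,\bar Y_n\ge\epsilon\big]
\le e^{-nI(\epsilon)}\,\frac{\kappa\sqrt{C/(n\eta)}}{1-e^{-\ell I(\epsilon)/\epsilon}}. \qedhere
\]
\end{proof}

Theorem \ref{thm:exact} also identifies every pair of constants for which a Bernstein-type bound is valid. For any $r$ and $C$, inequality \eqref{form} holds for all $p\in\cP(r,C)$ if and only if
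\[
\frac{\epsilon^2}{c_1+c_2\epsilon}\le\min\{I(\epsilon),I(-\epsilon)\}\qquad\text{for all }\epsilon>0.
\]

\end{document}
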